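# Networked Control and Mean Field Problems with Arbitrary Independent Agents: The Price of Decentralization Under Diagonal Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we study how much communication can improve the cooperative control of $n$ independent agents over $T$ discrete time steps. The agents may be nonidentical, nonlinear and partially observed. They have arbitrary nonnegative local costs and are coupled by a positive definite quadratic cost on their outputs. No convexity, regularity or moment bound is assumed. For a diagonally dominant coupling matrix with comparable diagonal entries, we determine the worst-case ratio of the decentralized to the centralized optimum within a factor $O(\log^4 n)$: it is the largest eigenvalue of a principal submatrix, of size at most $T$, of the normalized inverse coupling matrix. For the deviation-from-average cost with a fixed small weight on the average, selfish tracking is asymptotically optimal, uniformly over all agents, if and only if $T=o(n)$. For identical agents on $\mathbb Z^d$, the worst-case ratio is finite if and only if $d\ge3$, and it is then $T^{2/d}$ up to logarithmic factors in $T$.

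## I. Introduction

A basic question in networked control is when cooperating agents can do without communication. For linear agents penalized for deviating from their average, Voulgaris and Elia [1] showed that selfish controllers can be socially optimal. Khatana, Wang, Voulgaris, Elia and Hovakimyan [2] proved an asymptotic version for nonidentical linear agents whose Youla parameter is diagonally dominant. Their motivating examples are power networks, platoons and robot swarms. Such systems are typically nonlinear and sparsely coupled, so it is natural to ask what remains of the principle without linearity and without all-to-all coupling.

In Mean Field (MF) control, decentralized strategies are asymptotically optimal for linear quadratic models [3], convex aggregative problems [4] and populations with finitely many clusters [5]. Rates without convexity are known for exchangeable agents under regularity assumptions [6]–[8]. The work closest to ours is that of Jackson and Lacker [9]. They bound the additive gap between decentralized and centralized control of heterogeneous diffusions, under convexity or a smallness condition. Their bound vanishes on graphs of diverging degree, and they note that near-optimality cannot be expected at bounded degree. Several of these papers allow more general interactions than we do, but their constants depend on the agents. On sparse networks, near-optimal linear quadratic control is available when nearby agents communicate [10].

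In this article, we keep the quadratic coupling of [1], [2] and assume nothing about the agents except independence. The *price of decentralization* $\pi_T(L)$ is the worst ratio of the decentralized to the centralized optimum, for coupling matrix $L$ and horizon $T$. We relate it to a profile $\Gamma_s(L)$, which measures how cheaply a coalition of $s$ agents can move when the rest of the network follows.

1. **Networks.** If $L\succ0$ is diagonally dominant and its diagonal entries differ by a factor of at most $\Delta$, then $\Gamma_T/64\le\pi_T\le C\Delta\log^4(en)\,\Gamma_T$ (Theorem 3). Linear agents with an $\mathcal H_2$ cost have price exactly $\Gamma_1$ (Theorem 4). In the worst case, nonlinearity thus replaces one agent by a coalition of about $T$ agents.
2. **Mean field.** With weight $0<\epsilon\le1/2$ on the average, the price is of exact order $1+\min(T,n)/(\epsilon n)$. For fixed $\epsilon$, it tends to one if and only if $T=o(n)$ (Theorem 2).
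3. **Lattices.** For identical agents on $\mathbb Z^d$, the price is infinite for $d\le2$. For $d\ge3$, it lies between $cT^{2/d}$ and $C(T\log^2(eT))^{2/d}$ (Theorem 5).

The proofs in [2] show that the average is negligible. For nonconvex agents this can fail, since a centralized controller may use everyone's data to select a common trajectory. We instead let each agent simulate the centralized closed loop and steer its simulation toward a shared target. The main difficulty is to do this causally while increasing the probability of every outcome by at most a controlled factor, because the local costs are unbounded.

Several ingredients are classical. Conditioning on a low-entropy event disturbs most independent coordinates only slightly, as in the proof of the parallel repetition theorem [11]. We also use chaining and the dual Sudakov inequality [12], Nash's method in its spectral profile form [13], and the sorted block decomposition of [14].

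### A. Notations and Definitions

Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. For $z\in(\mathbb R^T)^n$, let $\|z\|^2=\sum_i|z_i|^2$, $\bar z=\frac1n\sum_iz_i$ and $\langle z,Lz\rangle=\sum_{i,j}L_{ij}\,z_i\cdot z_j$. Functions of symmetric matrices, such as the positive part $(\cdot)_+$, act on eigenvalues. The constants $C,c>0$ are absolute, except that they may depend on $d$ in statements about $\mathbb Z^d$.

For probability measures, put $h^2(\nu,\mu)=\int(\sqrt{d\nu}-\sqrt{d\mu})^2$. Then $h$ is a metric, $h^2$ is jointly convex, and $h^2$ is at most the relative entropy $\mathrm{KL}$. Since $|\sqrt{\nu(E)}-\sqrt{\mu(E)}|\le h(\nu,\mu)$, for every event $E$ and $t>1$,

$$\nu(E)\ge t\mu(E)\quad\Longrightarrow\quad\nu(E)\le\frac{4t^2}{(t-1)^2}\,h^2(\nu,\mu).\tag{1}$$

**Definition 1.** A symmetric matrix $L$ is *diagonally dominant* if $L_{jj}\ge\sum_{i\ne j}|L_{ij}|$ for all $j$.

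**Definition 2.** For $L\succ0$, the *profile* $\Gamma_s=\Gamma_s(L)$ is the least constant such that

$$\sum_{i\in S}L_{ii}x_i^2\le\Gamma_s\,x^\top Lx\qquad\text{for all }x\in\mathbb R^n,\ |S|\le s.$$

Let $D$ be the diagonal part of $L$ and $\hat L=D^{-1/2}LD^{-1/2}$. Then $\Gamma_s=\max_{|S|\le s}\lambda_{\max}((\hat L^{-1})_{SS})$. The profile is at least one, nondecreasing and subadditive in $s$. It equals $1/\lambda_{\min}(\hat L)$ for $s\ge n$.

## II. Problem Setup

We consider agents $G_1,\dots,G_n$. At each time $t=1,\dots,T$, agent $i$ emits a measurement $y_i(t)$ and then receives a control $u_i(t)$. Both take values in standard Borel spaces. At the end it emits $y_i(T+1)=(z_i,c_i)$, where $z_i\in\mathbb R^T$ is the trajectory of its regulated output and $c_i\in[0,\infty]$ is its local cost.

**Assumption 1.** Given all earlier measurements and controls, $y_1(t),\dots,y_n(t)$ are independent. The law of $y_i(t)$ is a measurable function of the earlier measurements and controls of agent $i$ alone.

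This assumption is in force for all stochastic agents below. It covers nonlinear, time-varying, partially observed state space models whose noises and initial states are independent across agents. Infinite costs encode constraints.

The social cost of a controller is

$$J=\mathbb E\Big[\sum_ic_i+\langle z,Lz\rangle\Big].\tag{2}$$

Let $J^o(L)$ be its infimum over all causal controllers. Let $J^d(L)$ be its infimum over decentralized controllers, for which $u_i$ depends only on $y_i$. Randomization lowers neither value, because the random seed can be fixed. Define $\pi_T(L)$ as the least constant such that

$$J^d(L)\le\pi_T(L)\,J^o(L)\qquad\text{for all }G_1,\dots,G_n.$$

Rescaling the outputs shows that $\pi_T(L)=\pi_T(\hat L)$.

A *selfish* agent is given a deterministic reference $m\in\mathbb R^T$ and solves

$$v_i(m)=\inf\ \mathbb E\big[c_i+|z_i-m|^2\big]$$

over its own controllers. Put $v_i^*=\inf_mv_i(m)$. When an infimum is not attained, statements about optimizers are understood up to an arbitrarily small error.

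Fix a centralized controller $K$. List the measurements by time, and within each time by agent, as a *transcript* $x=(x_1,\dots,x_N)$ with $N=n(T+1)$. Let $P$ be its law and $(\mathcal F_k)$ its filtration. For agent $i$, a move $k$ is *own* if $x_k$ is one of its measurements, and *foreign* otherwise. A law on transcripts is *$i$-local* if every own move has, given the earlier moves, the conditional law prescribed by Assumption 1. Mixtures of $i$-local laws are $i$-local, and $P$ is $i$-local for every $i$.

Agent $i$ can realize any $i$-local law $\nu$ without communication. It enters its true measurements as the own moves, samples the foreign moves from the conditional laws of $\nu$, and applies the $i$th component of $K$. Hence

$$v_i(m)\le\mathbb E_\nu\big[c_i+|z_i-m|^2\big]\qquad\text{for every $i$-local }\nu.\tag{3}$$

The first lemma shows why coalitions of $T$ agents matter.

**Lemma 1.** *For every $L\succ0$,*

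$$1+\frac{\Gamma_T-1}{64}\le\pi_T(L)\le\Gamma_n,\qquad\lim_{T\to\infty}\pi_T(L)=\Gamma_n.$$

*Proof.* We may assume $L_{ii}=1$. Put $m=\mathbb Ez$ and $V=\mathbb E\|z-m\|^2$. Independent outputs have coupling cost $\langle m,Lm\rangle+V$. Arbitrary outputs have coupling cost at least $\langle m,Lm\rangle+V/\Gamma_n$. Letting all agents realize $P$ independently therefore gives $\pi_T\le\Gamma_n$.

For the lower bound, note that $\mathbb R^T$ contains $2^T$ unit vectors at mutual distance at least $1/4$. This is clear for $T=1$. For $T\ge2$, a maximal $1/4$-separated subset of the unit ball of $\mathbb R^{T-1}$ has at least $4^{T-1}$ points, and we lift it to a hemisphere.

Choose $S$ with $|S|\le T$ attaining $\Gamma=\Gamma_T$. Let $\phi$ be a unit top eigenvector of $(L^{-1})_{SS}$, extended by zero. Then $\psi=L^{-1}\phi/\Gamma$ agrees with $\phi$ on $S$, and $\psi^\top L\psi=1/\Gamma$. Assign distinct vectors $e(\omega)$ from the separated set to the strings $\omega\in\{1,2\}^S$.

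Each agent $i\in S$ observes a uniform symbol $\omega_i$. Its control $u_i$ specifies the other symbols of a string, and its output is $z_i=\phi_ie(\omega_i,u_i)$. The remaining agents choose their outputs freely. All local costs vanish. A centralized controller obtains $z_i=\psi_ie(\omega)$ for all $i$, at cost $1/\Gamma$.

Under a deterministic decentralized controller, the two values of $\omega_i$ produce different vectors $e$, so $V\ge1/64$. Since $\sum_{i\in S}|m_i|^2=1-V$, the cost is at least $(1-V)/\Gamma+V$. The ratio is thus at least $1+(\Gamma-1)V$.

Finally, if $T\ge r^n$, take $S=\{1,\dots,n\}$, an alphabet of $r$ symbols, and orthonormal vectors $e(\omega)$. Then $V=1-1/r$, which gives the limit. ∎

The next lemma enforces a pointwise density bound while preserving locality.

**Lemma 2.** *Let $\nu\ll\mu$ be $i$-local laws and let $0<\eta\le1$. There is a Markov kernel $R$ on transcripts such that:*

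*(a) $R$ maps $i$-local laws to $i$-local laws;*

*(b) $\nu R\le(1+\eta)\mu$;*

*(c) $R$ changes an input of law $\nu$ with probability at most $8h^2(\nu,\mu)/\eta$.*

*Proof.* Put $\beta=1+\eta$. Let $\rho_k$ be the density of $\nu$ with respect to $\mu$ on $\mathcal F_k$. Since both laws are $i$-local, we may take $\rho_k=\rho_{k-1}$ at own moves. Define

$$\rho_k^*=\max_{l\le k}\rho_l,\qquad\alpha_k=\min(1,\beta/\rho_k^*),\qquad A_k=\alpha_k\rho_k\le\beta,$$

and let $\bar A_k=\mathbb E_\mu[A_k\mid\mathcal F_{k-1}]$.

The kernel reads its input move by move. If it has copied all earlier moves, it copies move $k$ with probability $\alpha_k/\alpha_{k-1}$. Otherwise it stops copying for good. Uncopied own moves are drawn from their prescribed law, given the output so far. Uncopied foreign moves are drawn from the conditional law of $\mu$ multiplied by $(\beta-A_k)/(\beta-\bar A_k)$, both evaluated along the output. We read $0/0$ as $1$.

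Copying never stops at an own move, and each decision uses only the input read so far. This proves (a).

We show by induction that the first $k$ output moves have $\mu$-density $A_k+B_k\le\beta$, where $A_k$ is contributed by the runs still copying. Initially $A_0=1$ and $B_0=0$. Nothing changes at an own move. At a foreign move,

$$B_k=(A_{k-1}+B_{k-1}-\bar A_k)\,\frac{\beta-A_k}{\beta-\bar A_k}\le\beta-A_k.$$

This proves (b).

Optional stopping gives $\nu(\rho_N^*>t)\ge t\mu(\rho_N^*>t)$. By (1), the probability that copying stops is

$$\mathbb E_\nu[1-\alpha_N]=\int_\beta^\infty\frac{\beta}{t^2}\,\nu(\rho_N^*>t)\,dt\le\int_\beta^\infty\frac{4\beta h^2(\nu,\mu)}{(t-1)^2}\,dt\le\frac{8h^2(\nu,\mu)}{\eta}.\qquad∎$$

We now steer the simulations. Let $\mathcal G$ be an event with $P(\mathcal G)\ge1/2$. Let $\mathcal A_0=\{\mathcal G\},\mathcal A_1,\dots,\mathcal A_r$ be successively finer finite partitions of $\mathcal G$, with null cells discarded. Put $H_j=\log(2|\mathcal A_j|)$.

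For a cell $a$, let $P_a=P(\cdot\mid a)$, $g_k^a=P(a\mid\mathcal F_k)$ and $\lambda_k^a=g_k^a/g_{k-1}^a$. Where $g^a_{k-1}=0$, let $\lambda_k^a$ be the factor of the parent cell, or $1$ at level zero. Every factor has conditional mean one, so

$$d\nu_a^i=\prod_{k\text{ foreign to }i}\lambda_k^a\ dP$$

defines an $i$-local law. A child's factor vanishes whenever its parent's does. Hence $\nu_{a'}^i\ll\nu_a^i$ for each child $a'$ of $a$.

On $a$, the product of all the factors is $1/P(a)$, so $dP_a/d\nu_a^i$ is the product of the own factors. Each move is own for exactly one agent. Therefore

$$\sum_ih^2(P_a,\nu_a^i)\le\sum_i\mathrm{KL}(P_a\|\nu_a^i)=\log\frac1{P(a)}.\tag{4}$$

**Lemma 3.** *Let $\eta_1,\dots,\eta_r>0$ satisfy $\sum_j\eta_j\le\eta\le1$. Let $X$ have law $P_{\mathcal G}$, and let $a_j\in\mathcal A_j$ be its cell. There are random transcripts $Y^1,\dots,Y^n$ such that:*

*(a) given $X$, the law of $Y^i$ is $i$-local;*

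*(b) the unconditional law of $Y^i$ is at most $e^\eta\nu_{\mathcal G}^i$;*

*(c) $\sum_i\Pr(Y^i\notin a_j)\le C\sum_{l=1}^jH_l/\eta_l$ for $1\le j\le r$.*

*Proof.* Put $I_{i,j}=\mathbb E\,h^2(P_{a_j},\nu^i_{a_j})$. By (4), $\sum_iI_{i,j}\le H_j$. Now fix $i$ and omit it from superscripts.

For $a\in\mathcal A_{j-1}$, let $\bar\nu_a=\sum_{a'}P(a'\mid a)\nu_{a'}$, where the sum runs over the children of $a$. Convexity and the triangle inequality through $P_a$ give

$$\mathbb E\,h^2(\bar\nu_{a_{j-1}},\nu_{a_{j-1}})\le2I_{i,j}+2I_{i,j-1}.$$

Let $R_a$ be the kernel of Lemma 2 for $\bar\nu_a\ll\nu_a$ and $\eta_j$. Draw $Y_r$ from $\nu_{a_r}$. For $j=r,\dots,1$, obtain $Y_{j-1}$ by applying $R_{a_{j-1}}$ to $Y_j$. Set $Y=Y_0$. Lemma 2(a) gives (a).

By downward induction and Lemma 2(b), the law of $Y_j$ given $a_j$ is at most $\prod_{l>j}(1+\eta_l)\,\nu_{a_j}$. This proves (b). It also shows that the law of $Y_j$ given $a_{j-1}$ is at most $e\,\bar\nu_{a_{j-1}}$. By Lemma 2(c) and the bound $\nu_a(a^c)\le h^2(P_a,\nu_a)$,

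$$\Pr(Y_{j-1}\ne Y_j)\le\frac{16e\,(I_{i,j}+I_{i,j-1})}{\eta_j},\qquad\Pr(Y_j\notin a_j)\le e\,I_{i,j}.$$

If $Y\notin a_j$, then either $Y_j\notin a_j$ or $Y_{l-1}\ne Y_l$ for some $l\le j$. Summing over $i$ proves (c). ∎

For $\Sigma\succeq0$ and $M=(I+\Sigma)^{-1}$, completing the square gives

$$\langle z,Mz\rangle=\min_{\Theta\in(\mathbb R^T)^n}\ \|z-\Sigma^{1/2}\Theta\|^2+\|\Theta\|^2.\tag{5}$$

Selfish tracking of the references $m=\Sigma^{1/2}\Theta$ therefore shows that

$$J^d(M)\le J^{\rm self}:=\inf_\Theta\Big\{\sum_iv_i\big((\Sigma^{1/2}\Theta)_i\big)+\|\Theta\|^2\Big\}.$$

The following inequality is the main tool of the paper.

**Theorem 1.** *Let Assumption 1 hold. Let $\Sigma\succeq0$, $M=(I+\Sigma)^{-1}$, $q=\max_i\Sigma_{ii}$ and $\kappa=q(T+\log n)\log^2(en)$. Then*

$$\sum_iv_i^*\le J^{\rm self}\le\big(1+C(\kappa^{1/3}+\kappa)\big)J^o(M).$$

*If $\Sigma=q\mathbf 1\mathbf 1^\top$, the same holds with $\kappa=qT$.*

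*Proof.* The first inequality is immediate. If $q=0$, the second follows from (3) with $\nu=P$, so assume $q>0$.

Fix $0<\eta\le1$ and a controller of cost at most $J$, where $0<J<\infty$. Let $\Theta$ be the minimizer in (5), viewed as a function of the transcript. Put

$$b=\Sigma^{1/2}\Theta,\qquad W=\|\Theta\|^2,\qquad f_i=c_i+|z_i-b_i|^2.$$

Then $\mathbb E_P[\sum_if_i+W]\le J$ and $|b_i|^2\le qW$.

*Step 1: the target.* Let $W_k=\mathbb E_P[W\mid\mathcal F_k]$, and let $\sigma$ be the first move with $W_k>2J$. Put $\mathcal G=\{\sigma=\infty\}$ and $p=P(\mathcal G^c)$. Optional stopping gives $\mathbb E_P[W;\mathcal G^c]\ge2Jp$. Hence $p\le1/2$ and

$$\mathbb E_P\sum_if_i+\mathbb E_P[W;\mathcal G]\le(1-2p)J.\tag{6}$$

The shared target $X$ has law $P_{\mathcal G}$.

*Step 2: a stopping rule.* Write $g_k=P(\mathcal G\mid\mathcal F_k)$. Let $\Lambda_k^i$ and $\rho_k^i$ be the products of $\lambda_l^{\mathcal G}$ over the own and the foreign moves $l\le k$, respectively. Then

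$$g_k=(1-p)\Lambda_k^i\rho_k^i.\tag{7}$$

Put $\beta_0=(1+\eta)(1+p)\le3$. Let $\tau_i$ be the first move with $\Lambda_k^i<1/\beta_0$, which is necessarily an own move. Let $R^i$ copy its input through move $\tau_i$ and then continue with the conditional laws of $P$. This kernel preserves $i$-locality.

The law $\tilde\nu^i=\nu^i_{\mathcal G}R^i$ has $P$-density $\rho^i_{\tau_i\wedge N}$. By (7), $\rho_k^i\le\beta_0g_k/(1-p)$ for $k<\tau_i$. Also $\rho^i_{\tau_i}=\rho^i_{\tau_i-1}$. Thus

$$\tilde\nu^i\le\frac{\beta_0}{1-p}\,P\le6P.\tag{8}$$

Since $g_k=0$ for $k\ge\sigma$, the law $\tilde\nu^i$ gives no mass to $\{\sigma<\tau_i\}$. In particular, a run that is never stopped ends in $\mathcal G$.

Equation (7) also gives $P_{\mathcal G}(\tau_i<\infty)\le\nu^i_{\mathcal G}(\tau_i<\infty)/\beta_0$. By (1), (4) and $-\log(1-p)\le2p$,

$$\sum_i\tilde\nu^i(\tau_i<\infty)\le\frac{72p}{(\eta+p)^2}\le\frac{18}\eta.\tag{9}$$

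After the stop, the conditional mean of $W$ is $W_{\tau_i}$. This is at most $2J$ unless $\tau_i=\sigma$. The events $\{\tau_i=\sigma<\infty\}$ are disjoint, because each move belongs to one agent. By (8) and (9),

$$\sum_i\mathbb E_{\tilde\nu^i}[W;\tau_i<\infty]\le\frac{36J}\eta+6\,\mathbb E_P[W_\sigma;\sigma<\infty]\le\frac{42J}\eta.\tag{10}$$

*Step 3: the partitions.* On $\mathcal G$, the vector $b$ lies in $\mathcal B=\{\Sigma^{1/2}\Theta:\|\Theta\|^2\le2J\}$. In the norm $\max_i|b_i|$, this set has radius at most $\delta_0=\sqrt{2qJ}$. Let $r=\lceil\log_4n\rceil$. For $1\le j\le r$, cover $\mathcal B$ by balls of radius $\delta_j=2^{-j}\delta_0$ and make the cover disjoint. Let $\mathcal A_j$ be the partition of $\mathcal G$ induced by the common refinement of the first $j$ covers.

The dual Sudakov inequality [12, Sec. 3.3] states the following. For any seminorm $\mathsf n$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\,\mathsf n(\xi))^2/\delta^2)$ balls of $\mathsf n$-radius $\delta$, where $\xi$ is standard Gaussian. Gaussian concentration gives

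$$\mathbb E\max_i|(\Sigma^{1/2}\xi)_i|\le\sqrt q\,\big(\sqrt T+\sqrt{2\log n}\big).$$

So we can arrange $H_j\le C4^j(T+\log n)$, and we take $\eta_j=\eta/r$.

If $\Sigma=q\mathbf1\mathbf1^\top$, then $\mathcal B$ is a Euclidean ball of dimension $T$. The volume bound gives $H_j\le CTj^2$, and we take $\eta_j=2^{-j}\eta$. In both cases,

$$q\sum_{j=1}^r4^{-j}\sum_{l=1}^j\frac{H_l}{\eta_l}\le\frac{C\kappa}{\eta}.\tag{11}$$

*Step 4: the cost.* Take $Y^i$ from Lemma 3 and apply $R^i$ to obtain $Z^i$. If no stop occurs, then $Z^i=Y^i\in\mathcal G$ almost surely, and $Y^i\in a_j$ implies $|b_i(Z^i)-b_i(X)|\le2\delta_j$. If a stop occurs, then $|b_i(Z^i)-b_i(X)|^2\le2qW(Z^i)+2\delta_0^2$. Lemma 3 and (9)–(11) give

$$\begin{aligned}\mathcal D&:=\sum_i\mathbb E|b_i(Z^i)-b_i(X)|^2\\&\le4n\delta_r^2+4\sum_{j=1}^r\delta_{j-1}^2\sum_i\Pr(Y^i\notin a_j)+e\sum_i\mathbb E_{\tilde\nu^i}[2qW+2\delta_0^2;\tau_i<\infty]\\&\le C\kappa J/\eta.\end{aligned}$$

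By Lemma 3(b), (8) and (6),

$$\mathbb E\Big[\sum_if_i(Z^i)+W(X)\Big]\le e^\eta(1+\eta)\,\frac{(1+p)(1-2p)}{1-p}\,J\le e^{2\eta}J.$$

Given $X$, the law of $Z^i$ is $i$-local. Apply (3) with $m=b_i(X)$, average over $X$, and use Minkowski's inequality:

$$J^{\rm self}\le\mathbb E\Big[\sum_i\big(c_i(Z^i)+|z_i(Z^i)-b_i(X)|^2\big)+W(X)\Big]\le\big(e^\eta\sqrt J+\sqrt{\mathcal D}\big)^2.$$

Choose $\eta=\min(1,\kappa^{1/3})$ and let $J\downarrow J^o(M)$. ∎

### A. Mean Field Case

We add a weight $\epsilon$ on the average to the cost of [1], [2]:

$$\langle z,L_\epsilon z\rangle=\sum_i|z_i-\bar z|^2+\epsilon n|\bar z|^2.$$

**Theorem 2.** *Let $0<\epsilon\le1/2$ and $\kappa=\min(T,n)/(\epsilon n)$. Then*

$$1+\frac\kappa{512}\le\pi_T(L_\epsilon)\le1+C(\kappa^{1/3}+\kappa).$$

*The upper bound is achieved by selfish agents tracking one common reference. For fixed $\epsilon$ and $n\to\infty$, the price tends to one if and only if $T=o(n)$.*

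*Proof.* We have $L_\epsilon=(I+q\mathbf1\mathbf1^\top)^{-1}$ with $q=(1-\epsilon)/(\epsilon n)$. For $T\le n$, the upper bound is Theorem 1. For $T>n$, use $L_\epsilon\succeq\epsilon I$ and (3) with $\nu=P$ to get $J^{\rm self}\le\sum_iv_i(0)\le J^o/\epsilon$.

The diagonal entries of $L_\epsilon$ equal $1-\epsilon q$. So $\Gamma_s=(1-\epsilon q)(1+sq)$ for $1\le s\le n$, and

$$\Gamma_s-1\ge sq(1-\epsilon q-\epsilon)=sq(1-\epsilon)\Big(1-\frac1n\Big)\ge\frac s{8\epsilon n}.$$

Lemma 1 gives the lower bound. ∎

**Remark 1.** The result also applies to the unweighted cost $\epsilon=0$. Suppose a centralized controller has cost $J$ there, and $T\le n/4$. Taking $\epsilon=\sqrt{T/n}$ in Theorem 2 gives a selfish controller of cost at most

$$\big(1+C(T/n)^{1/6}\big)\big(J+\sqrt{Tn}\ \mathbb E|\bar z|^2\big),$$

where $\bar z$ is the average under the centralized controller. If $T=o(n)$, and $J/n$ and $\mathbb E|\bar z|^2$ stay bounded, the excess cost per agent vanishes. The average need not be small or nearly deterministic.

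## III. Diagonally Dominant Network Problems

We now turn to general couplings. Diagonal dominance is imposed on the cost matrix, and the controller is unrestricted. Every grounded graph Laplacian is diagonally dominant.

### A. Arbitrary Stochastic Agents

**Theorem 3.** *Let $L\succ0$ be diagonally dominant, and let $\Delta=\max_iL_{ii}/\min_iL_{ii}$. With $s=\lceil\Delta(T+\log n)\log^2(en)\rceil$,*

$$\frac{\Gamma_T}{64}\le\pi_T(L)\le C\,\Gamma_s\log(en)\le C'\Delta\log^4(en)\,\Gamma_T.$$

*Proof.* The first inequality follows from Lemma 1, and the last from subadditivity. If $s\ge n$, the middle one also follows from Lemma 1. Assume $s<n$, and put

$$\theta=\Gamma_s\log(en),\qquad\Sigma=(\theta^{-1}\hat L^{-1}-I)_+,\qquad M=(I+\Sigma)^{-1}=\min(\theta\hat L,I).$$

By diagonal dominance, $D^{1/2}\hat LD^{-1/2}=I-A$, where the absolute column sums of $A$ are at most one. Hence $\hat L\preceq2I$, and

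$$\hat L\preceq2M\preceq2\theta\hat L.\tag{12}$$

Fix $i$, and let $x(t)=e^{-t\hat L/2}\mathbf e_i$, where $\mathbf e_i$ is the $i$th basis vector. Since $e^{-t(I-A)}$ is a contraction in $\ell_1$, we have $|x(t)|_1\le\sqrt\Delta$.

Sort the entries of $x=x(t)$ by decreasing modulus, and split them into blocks $x^{(1)},x^{(2)},\dots$ of $s$ entries, the last possibly shorter. Then $|x^{(l+1)}|\le|x^{(l)}|_1/\sqrt s$, so

$$\sum_{l\ge2}|x^{(l)}|\le\sqrt{\Delta/s}.\tag{13}$$

Definition 2 now gives

$$|x|^2\le\Gamma_s\,x^\top\hat Lx+\frac\Delta s=-\Gamma_s\frac{d}{dt}|x|^2+\frac\Delta s.$$

Integrating, $|x(\theta)|^2\le\Delta/s+e^{-\theta/\Gamma_s}\le2\Delta/s$.

Each block satisfies $|\hat L^{-1/2}x^{(l)}|\le\sqrt{\Gamma_s}\,|x^{(l)}|$. Using (13) at $t=\theta$, we obtain

$$\big(\hat L^{-1}e^{-\theta\hat L}\big)_{ii}=|\hat L^{-1/2}x(\theta)|^2\le(1+\sqrt2)^2\,\Gamma_s\Delta/s.$$

Since $\Sigma\preceq e\,\theta^{-1}\hat L^{-1}e^{-\theta\hat L}$, it follows that $\Sigma_{ii}\le16\Delta/s$. Theorem 1 therefore applies with $\kappa\le16$. By (12),

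$$J^d(\hat L)\le2J^d(M)\le CJ^o(M)\le C\theta J^o(\hat L).\qquad∎$$

### B. $\mathcal H_2$ and $\mathcal H_\infty$ Cases

For comparison, we record the elementary answers for two infinite horizon problems.

In the $\mathcal H_2$ problem, the agents and controllers are linear and time invariant. As in [2], the closed loops are $\Phi=H-UQV$ and $\Xi=H_\xi-U_\xi QV_\xi$, where all factors except $Q$ are diagonal. Decentralized controllers correspond to diagonal $Q$. The cost is $\|L^{1/2}\Phi\|_2^2+\|\Xi\|_2^2$.

In the $\mathcal H_\infty$ problem, agent $i$ is any causal map $(w_i,u_i)\mapsto(z_i,\xi_i,y_i)$ that is strictly causal from $u_i$ to $y_i$. Agents and controllers may be nonlinear. The cost is the least $\gamma^2$ such that $\langle z,Lz\rangle+\|\xi\|^2\le\gamma^2\|w\|^2$ for all $w\in\ell_2$.

**Theorem 4.** *Let $L\succ0$. The worst-case ratio of the decentralized to the centralized optimum equals $\Gamma_1$ in the $\mathcal H_2$ problem. If $L$ is diagonally dominant, the ratio lies in $[\Gamma_1,2\Gamma_1]$ in the $\mathcal H_\infty$ problem.*

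*Proof.* In the first problem, delete the off-diagonal entries of $Q$. This does not increase $\|\Xi\|_2$. Column $j$ then has coupling cost $L_{jj}\|\Phi_{jj}\|_2^2\le\Gamma_1\|L^{1/2}\Phi\mathbf e_j\|_2^2$.

In the second problem, let agent $i$ simulate the centralized loop with $w_j=0$ for all $j\ne i$. Then $L_{ii}\|z_i\|^2/\Gamma_1+\|\xi_i\|^2\le\gamma^2\|w_i\|^2$. Sum over $i$ and use $L\preceq2D$.

For both lower bounds, choose $j$ attaining $\Gamma_1$ and let $z_j=y_j=w_j$. For $i\ne j$, let $z_i=u_i$ and $y_i=0$. Take $\xi=0$. The centralized cost is $1/(L^{-1})_{jj}$, and the decentralized cost is $L_{jj}$. ∎

## IV. Case Study

We now remove the dependence on $n$ for lattices. Place the agents on $\Omega=\{1,\dots,\ell\}^d$, so that $n=\ell^d$. The coupling cost is $\mathcal E(z)=\sum_{i\sim j}|z_i-z_j|^2$, summed over the edges of $\mathbb Z^d$, with $z=0$ outside $\Omega$.

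Since Theorem 1 holds for arbitrary agents, a whole block of the lattice can be treated as one agent. This allows an induction over scales.

**Lemma 4.** *Let $d\ge3$ and $\theta=(T\log^2(eT))^{2/d}$. For all $\ell$ and all agents satisfying Assumption 1, $\sum_iv_i^*\le C\theta J^o$.*

*Proof.* Fill the sites outside $\Omega$ with agents having $z_i=0$ and $c_i=0$. For a cube $B$, let $\mathcal E_B$ be the energy of its internal edges and $\bar z_B$ its average output.

If $B$ has side $a$, the form $\mathcal E_B$ has an orthonormal cosine eigenbasis indexed by $p\in\{0,\dots,a-1\}^d$. The eigenvalues are at least $4|p|^2/a^2$, and the squared entries of the eigenvectors are at most $2^d/a^d$. In particular,

$$\sum_{i\in B}|z_i-\bar z_B|^2\le a^2\mathcal E_B.\tag{14}$$

Set

$$\ell_0=(2T)^4,\quad r_k=2^{k+3}T,\quad\ell_{k+1}=r_k\ell_k,\quad w_k=2^{-k}\ell_{k+1}^{-2},\quad A_k=3-2^{1-k}.$$

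For a cube $B$ of side $\ell_k$, let $F(B)$ be the infimum of

$$\mathbb E\Big[\sum_{i\in B}c_i+A_k\mathcal E_B+w_k|B|\,|\bar z_B-m|^2\Big]\tag{15}$$

over $m\in\mathbb R^T$ and over centralized controllers for the agents in $B$.

*Induction step.* Split a cube $B$ of side $\ell_{k+1}$ into $r_k^d$ cubes $B'$ of side $\ell_k$. By (14),

$$A_{k+1}\mathcal E_B\ge\sum_{B'}\big(A_k\mathcal E_{B'}+w_k|B'|\,|\bar z_{B'}-\bar z_B|^2\big).$$

Fix $m$. Regard $B'$ as one agent with local cost $\sum_{i\in B'}c_i+A_k\mathcal E_{B'}$ and output $\sqrt{w_k|B'|}\,(\bar z_{B'}-m)$. Its value $v^*$ is $F(B')$.

The cost (15) for $B$ dominates the mean field cost of these agents with $\epsilon=w_{k+1}/w_k=1/(8r_k^2)$. The rank one case of Theorem 1 applies with $\kappa\le8T/r_k^{d-2}\le2^{-k}$. Hence

$$\sum_{B'}F(B')\le(1+C2^{-k/3})F(B).\tag{16}$$

The product of these factors over all $k$ is finite.

*Smallest cubes.* Let $B$ have side $\ell_0$. Let $L_0$ be the matrix of the quadratic form in (15), acting on the shifted outputs $z_i-m$. Put $\Sigma=(\theta^{-1}L_0^{-1}-I)_+$. Since $d\ge3$,

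$$\Sigma_{ii}\le\frac{2^d}{\theta\ell_0^d}\Big(\ell_1^2+\sum_{0<|p|\le\ell_0/\sqrt\theta}\frac{\ell_0^2}{|p|^2}\Big)\le C\big(T^{-2}+\theta^{-d/2}\big).$$

As $\log|B|\le C\log(eT)$, Theorem 1 applies with $\kappa\le C$. Since $(I+\Sigma)^{-1}\preceq\theta L_0$ and $\theta\ge1$,

$$\sum_{i\in B}v_i^*\le C\theta F(B).\tag{17}$$

*Largest cube.* Choose $B\supset\Omega$ of side $\ell_k$, and take $m=0$. Then $\mathcal E_B\le\mathcal E$. The zero boundary values give $|B|\,|\bar z_B|^2\le\|z\|^2\le\ell^2\mathcal E$. Thus $F(B)\le4J^o$. Combining this with (16) and (17) proves the lemma. ∎

Now put an independent copy of one agent at every site. This includes agents with independent, identically distributed random parameters. Let $\pi_T(\mathbb Z^d)$ be the least constant such that, for every agent,

$$\limsup_{\ell\to\infty}J^d/n\le\pi_T(\mathbb Z^d)\,\liminf_{\ell\to\infty}J^o/n.$$

It is infinite if no such constant exists.

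**Theorem 5.** *If $d\le2$, then $\pi_T(\mathbb Z^d)=\infty$ for every $T$. If $d\ge3$, then*

$$c\,T^{2/d}\le\pi_T(\mathbb Z^d)\le C\big(T\log^2(eT)\big)^{2/d}.$$

*Proof.* A decentralized controller has cost

$$\sum_i\big(\mathbb Ec_i+2d\,\mathbb E|z_i-\mathbb Ez_i|^2\big)+\mathcal E(\mathbb Ez)\ge nv^*.$$

If all agents use the same selfish controller, only boundary edges contribute to $\mathcal E(\mathbb Ez)$. So $\limsup J^d/n\le2d\,v^*$, and Lemma 4 gives the upper bound.

*Lower bound for $d\le2$.* The agent observes $\omega$, which equals $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. It chooses its output freely, except that the first coordinate must equal $\omega$ when $\omega\ne0$. Then $v^*\ge p$.

By recurrence of $\mathbb Z^d$, for every $\delta>0$ there is a finitely supported $\phi$ with $\phi(0)=1$ and $\mathcal E(\phi)\le\delta$. The centralized controller places $\omega_j\phi(\cdot-j)$ around each constrained site $j$ that is sufficiently far from the boundary and from all other constrained sites. At the remaining constrained sites it uses a single spike. The limiting cost per site is at most $p\delta+C_\phi p^2$, where $C_\phi$ does not depend on $p$. Let $p\to0$ and then $\delta\to0$.

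*Lower bound for $d\ge3$.* The price is at least one, so we may assume that $T$ is large. Reserve $R=3^d$ disjoint time slots of length $T'=\lfloor T/R\rfloor$. Fix a codebook of $2^{T'}$ unit vectors in $\mathbb R^{T'}$ at mutual distance at least $1/4$.

The agent observes a list containing each codeword independently with probability $1/2$. It chooses $z$ freely. It pays $c=0$ if some slot of $z$ equals a listed codeword, and $c=1$ otherwise.

Each slot of a reference $m$ is at distance less than $1/8$ from at most one codeword. With probability at least $2^{-R}$, none of these codewords is listed. Hence $v^*\ge2^{-R}/64$.

For the centralized controller, tile the lattice by cubes of side $r=\lfloor(T'/2)^{1/d}\rfloor$. Assign each cube a slot according to its position in the tiling modulo $3$. A cube $B$ selects a codeword $e_B$ listed by all its agents, or an arbitrary one if there is none. The latter has probability at most

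$$(1-2^{-r^d})^{2^{T'}}\le\exp(-2^{T'/2}).$$

In its slot, $B$ contributes $(1-\operatorname{dist}_\infty(i,B)/r)_+\,e_B$ to $z_i$. Contributions to the same slot have disjoint, nonadjacent supports. Each interior edge therefore costs at most $R/r^2$, and boundary edges contribute $o(n)$ in total. The limiting cost per site is at most $dR/r^2+\exp(-2^{T'/2})\le CT^{-2/d}$. ∎

Table I collects the results. For the lattice, $(\hat L^{-1})_{ii}$ is the expected number of visits to $i$ of a simple random walk started at $i$ and killed on leaving $\Omega$. The first row therefore follows from Theorem 4. The same dimension threshold appears in the coherence analysis of [15], which concerns linear agents under local feedback.

**Table I.** Worst-case price of decentralization on large lattices.

| Agents | $d\le2$ | $d\ge3$ |
|---|---|---|
| Linear, nonidentical, $\mathcal H_2$ cost | unbounded | expected number of visits to the origin, about $1.516$ for $d=3$ |
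| Arbitrary, identical, horizon $T$ | unbounded | $T^{2/d}$, up to logarithms in $T$ |

## V. Concluding Remarks

We bounded the value of communication for arbitrary independent agents in terms of the quadratic coupling and the horizon alone. For diagonally dominant couplings with comparable diagonal entries, the profile $\Gamma_T$ determines the worst case up to logarithmic factors. In the weighted mean field problem, the asymptotic optimality of selfish control extends to all such agents exactly when $T=o(n)$. On lattices of dimension at least three, identical agents lose a factor that does not depend on the size of the network.

The lower bounds use specially constructed agents, and the upper bounds do not provide an efficient way to compute the references. We do not know whether the logarithms in Theorems 3 and 5 are necessary, and we do not claim that the exponent $1/3$ in Theorem 2 is optimal.
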